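# Pure Exploitation Is Minimax Optimal in Exogenous MDPs with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In an exogenous MDP (Exo-MDP), the only unknown is the law of an input process that the learner cannot influence. Liang, Cheng, Sinclair and Du (2026) showed that greedy least-squares value iteration on anchor states has regret $\tilde O\big((\sqrt{N/\lambda_0}+\sqrt d)\,H|\Xi|\sqrt K\big)$ in this model. Here $d$ is the feature dimension, $N/\lambda_0$ measures the conditioning of the anchors, $H$ is the horizon, $\Xi$ is the exogenous state space and $K$ is the number of episodes. We give a deterministic greedy variant with regret

$$\tilde O\Big((\sqrt{N/\lambda_0}+\sqrt d)\,\sqrt{H|\Xi|K}\Big),$$

which is smaller by a factor $\sqrt{H|\Xi|}$. The bound has no burn-in term, allows adaptively chosen initial states, and needs neither the cone condition nor the exact closure condition of the earlier theorem. For well-conditioned anchors and $d\le H^2|\Xi|$, we prove a matching lower bound $\Omega(\sqrt{dH|\Xi|K})$ on instances that satisfy all the earlier assumptions. We also determine, for $d\le|\Xi|$, the cost of dropping the remaining stability condition on the features.

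## 1 Introduction

Demand in an inventory system, prices faced by a battery operator and job arrivals at a data center all evolve without regard to the controller. When the system's response to these inputs is known, the control problem is an Exo-MDP (Powell, 2022; Sinclair et al., 2023). Every policy then collects the same information, so it is natural to act greedily on current estimates.

Liang et al. (2026) gave finite-sample guarantees for this approach with continuous endogenous states and actions. Their algorithm, `LSVI-PE`, fits linear post-decision values at a fixed set of anchor states. Its regret bound is linear in both $H$ and $|\Xi|$, and comes with no matching lower bound. Maran et al. (2026) have since obtained a $\sqrt{|\Xi|}$ leading term, but only for tabular problems. This leaves the following question:

> *What is the optimal regret in Exo-MDPs with linear function approximation, and can a greedy algorithm attain it?*

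### Our contributions

**A sharper bound under weaker assumptions.** We keep the backward pass of `LSVI-PE`, change how many samples it uses, and clip the weights. Theorem 1 and Corollary 1 improve the main theorem of Liang et al. by a factor $\sqrt{H|\Xi|}$. The proof shows that the fitted Bellman map is nonexpansive on weight vectors. Sampling errors from different stages then add in squares, and no monotonicity argument is needed.

**A matching lower bound.** Theorem 2 shows that, for well-conditioned anchors, the resulting rate is optimal in $d$, $H$, $|\Xi|$ and $K$ simultaneously.

**The role of stable transport.** Without a stability condition, the minimax regret is larger by a factor $\min\{H,\sqrt d\}$, up to logarithms, when $d\le|\Xi|$ and initial states are i.i.d. Exploration is still unnecessary (Theorem 2 and Proposition 1).

The table compares the rates for $N/\lambda_0=O(d)$, with $S=|\Xi|$ and logarithms omitted.

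| Result | Conditions beyond linear values and anchors | Regret |
|---|---|---|
| Liang et al., Theorem 2 | anchor-closed stable transport, cone | $\sqrt d\,HS\sqrt K$ |
| Liang et al., Theorem 3 | globally closed stable transport | $(H+\sqrt d)HS\sqrt K$ |
| **Corollary 1** | stable transport | $\sqrt{dHSK}$ |
| **Theorem 2(a)**, lower bound for $d\le H^2S$ | all of the above | $\sqrt{dHSK}$ |

**Paper organization.** Section 2 discusses earlier work and Section 3 sets up the model. Section 4 gives the algorithm and its regret bound. Section 5 gives the lower bounds and Section 6 concludes. All proofs are in the appendices.

## 2 Related work

**Exo-MDPs.** Sinclair et al. (2023) evaluate policies by replaying exogenous traces. For discrete problems with observed i.i.d. inputs, Wan et al. (2024) prove the minimax rate $\tilde\Theta(H\sqrt{rK})$, where $r$ is an effective dimension. For tabular problems with Markovian inputs, Maran et al. (2026) prove regret $\tilde O(H^2\sqrt{|\Xi|K}+H^3|\Xi|^2)$ for greedy planning and a lower bound $\Omega(\sqrt{|\Xi|K})$. Their upper bound hides logarithms of the numbers of states and actions. Pla et al. (2026) give minimax PAC bounds for finite discounted problems with i.i.d. contexts. None of these regret or PAC bounds concerns value iteration with linear features. The closest work is Liang et al. (2026), from which we take the model and the anchor regression.

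**Dependence between stages.** Using half of the trajectories to set sample sizes for the other half is the two-fold subsampling of Li et al. (2024), introduced for offline tabular RL. Union bounds over doubling schedules come from Zhang et al. (2024). Doubling the count of every pair $(h,\xi)$ would give $\exp(\tilde O(H|\Xi|))$ schedules, which would cost a factor $\sqrt H$ in our argument. We combine the two ideas so that only $\exp(\tilde O(|\Xi|))$ schedules occur.

**Stable function approximation.** Nonexpansive approximators go back to Gordon (1995) and Tsitsiklis and Van Roy (1996). Our concentration step follows the smooth-norm method of Pinelis (1994). Chen et al. (2020) use $\ell_p$ smoothing to analyze sup-norm contractions in RL.

## 3 Preliminaries and problem setting

**Notation.** Let $S=|\Xi|$ and $[x]^+=\max\{x,0\}$. The letters $c$ and $C$ in bounds denote positive absolute constants. We assume $H,K\ge2$ and $\delta\in(0,1)$.

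**MDPs with exogenous states.** A state is a pair $(x,\xi)\in\mathcal X\times\Xi$. The set $\Xi$ is finite, while $\mathcal X$ and the action set $\mathcal A$ are arbitrary. Action $a_h$ earns $r(x_h,a_h,\xi_h)\in[0,1]$, and the system moves by

$$x_h^a=f^a(x_h,a_h),\qquad \xi_{h+1}\sim \mathbb P_h(\cdot\mid\xi_h),\qquad x_{h+1}=g(x_h^a,\xi_{h+1}).$$

The maps $r,f^a,g$ are known and the kernels $\mathbb P_h$ are unknown.

**Value functions.** A policy $\pi=(\pi_h)$ has pre-decision and post-decision values

$$V_h^\pi(x,\xi)=r(x,a,\xi)+V_h^{\pi,a}(f^a(x,a),\xi),\quad a=\pi_h(x,\xi),$$

$$V_h^{\pi,a}(x^a,\xi)=\sum_{\xi'}\mathbb P_h(\xi'\mid\xi)\,V^\pi_{h+1}(g(x^a,\xi'),\xi'),\qquad V_H^{\pi,a}=0.$$

All maxima over actions are assumed to be attained, and $\pi^\star$ denotes a policy that is optimal from every state.

**Greedy policies.** Let $\phi:\mathcal X\to\mathbb R^d$ be a known feature map. For $w\in\mathbb R^d$, fix a maximizer

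$$a_w(x,\xi)\in\arg\max_a\{r(x,a,\xi)+\phi(f^a(x,a))^\top w\}.$$

A *table* is a collection of vectors $w_h(\xi)$ with $w_H\equiv0$. Its greedy policy plays $a_{w_h(\xi)}(x,\xi)$ at stage $h$.

**Online learning.** Before episode $k$, an adversary who has seen the whole past chooses the initial state $s_1^k$. We call its exogenous component the *start* of the episode. The learner plays a policy $\hat\pi^k$ and observes the exogenous trace. The simple and cumulative regrets are

$$\mathrm{SR}_k=V_1^{\pi^\star}(s_1^k)-V_1^{\hat\pi^k}(s_1^k),\qquad \mathrm{CR}(K)=\sum_{k\le K}\mathrm{SR}_k .$$

## 4 Pure exploitation with linear function approximation

**Assumption 1 (Anchor set).** For each $h$, the learner has states $x_h^a(1),\dots,x_h^a(N)$ whose feature matrix $\Phi_h\in\mathbb R^{d\times N}$ has rank $d$.

Put $\Sigma_h=\Phi_h\Phi_h^\top$ and $\lambda_0=\min_h\lambda_{\min}(\Sigma_h)$. We measure weights in $\|\cdot\|=\|\cdot\|_p$ for a fixed $p\in[2,\infty)$, and assume that every $\phi(x)$ has dual norm at most $1$. The main case is $p=2$.

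Let $\kappa\ge1$ satisfy $\|\Sigma_h^{-1}\Phi_hy\|\le\kappa\|y\|_\infty$ for all $h$ and $y$. For $p=2$ we may take $\kappa=\sqrt{N/\lambda_0}$. In that case $N/\lambda_0\ge d$, because $\operatorname{tr}\Sigma_h\le N$.

Let $\mathcal W$ be a known compact set of weights: either a box containing $0$ or, when $p=2$, a ball centered at $0$. Write $\mathrm{clip}$ for Euclidean projection onto $\mathcal W$. In both cases,

$$\|\mathrm{clip}(u)-w\|\le\|u-w\|\qquad\text{for all }w\in\mathcal W. \tag{1}$$

Put $W=\max_{w\in\mathcal W}\|w\|$ and $\sigma=\kappa+2W$.

**Assumption 2 (Linear post-decision values, up to $\varepsilon$).** Let $\pi$ be $\pi^\star$ or the greedy policy of a table with entries in $\mathcal W$. For all $h,\xi$ there is $w_h^\pi(\xi)\in\mathcal W$ with

$$\sup_x\big|V_h^{\pi,a}(x,\xi)-\phi(x)^\top w_h^\pi(\xi)\big|\le\varepsilon .$$

We fix one such vector for each function $V_h^{\pi,a}(\cdot,\xi)$, choosing $0$ for the zero function. Thus $w_h^\pi$ depends on $\pi$ only through $\pi_{h+1},\dots,\pi_H$, and $w_H^\pi=0$.

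Given $h,\xi',w$, let $x_n'=g(x_h^a(n),\xi')$ and $a_n=a_w(x_n',\xi')$. Let $\psi_n=\phi(f^a(x_n',a_n))$ and $y_n=r(x_n',a_n,\xi')+\psi_n^\top w$. Define the *fitted Bellman map* and the *fitted transport matrix* by

$$F_h(\xi',w)=\Sigma_h^{-1}\Phi_h\,y,\qquad A_h(\xi',w)=\Sigma_h^{-1}\sum_{n=1}^N\phi(x_h^a(n))\,\psi_n^\top .$$

**Assumption 3 (Stable transport).** For all $h<H$, $\xi'\in\Xi$ and $w\in\mathcal W$, the operator norm of $A_h(\xi',w)$ on $\ell_p$ is at most $1+1/H$.

**Comparison with the earlier assumptions.** Liang et al. (2026) take $p=2$ and use Assumption 1 together with the following conditions.

- **(L1)** Every policy satisfies $V_h^{\pi,a}(x,\xi)=\phi(x)^\top w_h^\pi(\xi)$ with $\|w^\pi_h(\xi)\|_2\le\sqrt d$.
- **(L2)** For all $\pi,h,\xi'$ there is a matrix $M$ with $\|M\|_2\le1$ such that $\phi(f^a(x',\pi_{h+1}(x',\xi')))=M\phi(x)$ for every anchor $x$, where $x'=g(x,\xi')$.
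- **(L3)** Every $\phi(x)$ is a nonnegative combination of anchor features.
- **(L4)** Condition (L2) holds for all $x$, and not only for anchors.

Their Theorem 2 uses (L1)–(L3), and their Theorem 3 uses (L1) and (L4). Condition (L1) gives Assumption 2 with $\varepsilon=0$ and $W=\sqrt d$. Condition (L2), applied to a greedy policy, gives $A_h(\xi',w)=M^\top$ and hence Assumption 3. We use neither (L3) nor (L4), and we do not require $\psi_n$ to be linear in $\phi(x_h^a(n))$.

### 4.1 Warm-up: fixed sample sizes

This subsection explains the rate and is not used in the proofs. Take $p=2$, $\varepsilon=0$ and $\|A_h\|\le1$. Suppose $\hat w_h(\xi)$ is the clipped average of $F_h(\xi',\hat w_{h+1}(\xi'))$ over a fixed number $m_h(\xi)$ of independent draws of $\xi'$. Let $e_h$ be the error of $\hat w_h$ relative to the true weights of either $\pi^\star$ or the greedy policy.

Given the later stages, the bias of this average is at most the mean of $\|e_{h+1}\|$ (Lemma 1), and its noise has mean zero. Hence

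$$\mathbb E\|e_h(\xi)\|^2\le\sum_{\xi'}\mathbb P_h(\xi'\mid\xi)\,\mathbb E\|e_{h+1}(\xi')\|^2+\frac{\sigma^2}{m_h(\xi)} .$$

If $m_h(\xi)\approx k\Pr(\xi_h=\xi)$, this unrolls to $\mathbb E\|e_1\|^2\lesssim\sigma^2HS/k$, which suggests regret $\sigma\sqrt{HSK}$.

Online, the samples at stage $h$ determine the sample sizes at stage $h+1$, so the noise need not have conditional mean zero. The algorithm is designed to remove this dependence.

### 4.2 Algorithm

**Algorithm 1: `LSVI-PE-Split`**

Set $\iota=\log_2(4HS/\delta)$, $\hat w\equiv0$, and $\ell(z)=0$ for all $z\in\Xi$. In each episode:

1. Play the greedy policy of $\hat w$. Let $z$ be the start, and suppose this is the $j$-th episode with start $z$.
2. Store the trace as a *fitting* trace if $j$ is odd, and as a *counting* trace if $j$ is even.
3. If $j\in\{2,4,8,\dots\}$, set $\ell(z)=j/2$ and *refresh* the table:
   - Take the first $\ell(z')$ counting traces of every start $z'$. Let $\tilde n_h(\xi)$ be the number of them with $\xi_h=\xi$, and set $m_h(\xi)=\lfloor[\tilde n_h(\xi)/2-\iota]^+\rfloor$.
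   - Let $Z_{h,\xi,1},Z_{h,\xi,2},\dots$ be the successors of $(h,\xi)$ in the fitting traces, in order of arrival. For $h=H-1,\dots,1$ and each $\xi$, set
   $$\hat w_h(\xi)=\mathrm{clip}\Big(\frac1{m_h(\xi)}\sum_{i\le m_h(\xi)}F_h\big(Z_{h,\xi,i},\,\hat w_{h+1}(Z_{h,\xi,i})\big)\Big). \tag{2}$$
   - If $m_h(\xi)=0$, or fewer than $m_h(\xi)$ successors are stored, use $\hat w_h(\xi)=0$ in place of (2).

**Pure exploitation.** The algorithm is deterministic and uses no bonus or forced action. Apart from the clipping, (2) is the `LSVI-PE` backup applied to a subsample.

**Computational efficiency.** There are at most $S\log_2K$ refreshes. Each needs at most $HSN$ greedy maximizations, the same primitive that `LSVI-PE` uses, and polynomially many arithmetic operations.

### 4.3 Regret analysis

Let $\mathcal L=\ln(4HSK/\delta)$.

**Theorem 1.** *Under Assumptions 1–3, with probability at least $1-\delta$, Algorithm 1 satisfies*

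$$\sum_{k\le K}\mathrm{SR}_k^2\le C\big(p\,\sigma^2HS\mathcal L^3+\kappa^2H^2\varepsilon^2K\big),$$

*and consequently*

$$\mathrm{CR}(K)\le C\big(\sigma\sqrt{p\,HSK\mathcal L^3}+\kappa H\varepsilon K\big).$$

The proof is in Appendix A. Taking $p=2$, $\kappa=\sqrt{N/\lambda_0}$, $W=\sqrt d$ and $\varepsilon=0$ gives the announced improvement.

**Corollary 1.** *Under Assumption 1, (L1) and (L2), with probability at least $1-\delta$,*

$$\mathrm{CR}(K)\le C\big(\sqrt{N/\lambda_0}+\sqrt d\big)\sqrt{H|\Xi|K\mathcal L^3}.$$

*The same holds with Assumption 3 in place of (L2).*

Since (L4) implies (L2) and $d\le N/\lambda_0$, this improves both Theorem 2 and Theorem 3 of Liang et al. by at least $\sqrt{H|\Xi|}$, up to logarithms. The bound on squared regrets gives more. When $N/\lambda_0=O(d)$, only $\tilde O(dHS/\Delta^2)$ episodes have simple regret above $\Delta$, for all $\Delta>0$ at once.

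**Interpolation features.** Suppose each $\phi(x)$ is a probability vector and the anchors are knots with $\Phi_h=I_d$, as with the hat basis used in storage control. Condition (L2) fails as soon as some policy sends two anchors to the same knot, since then $\|M\|_2\ge\sqrt2$. Assumption 3 holds automatically for a suitable $p$.

**Corollary 2.** *For interpolation features with $d\ge2$, suppose Assumption 2 holds with $\mathcal W=[0,H]^d$. Then, with probability at least $1-\delta$,*

$$\mathrm{CR}(K)\le C\big(H^2\sqrt{SK\mathcal L^3\ln d}+H\varepsilon K\big).$$

## 5 Lower bounds and the role of stable transport

**Theorem 2.** *Let $d\ge4$, $S\ge6$, $H\ge3$ and $K\ge HS\min\{d,S\}$. For every algorithm, there are Exo-MDPs with a fixed initial state and anchors satisfying $N/\lambda_0\le6d$ as follows.*

*(a) One satisfies (L1)–(L4), and on it*
$$\mathbb E\,\mathrm{CR}(K)\ge c\sqrt{\min\{d,H^2S\}\,HSK}.$$

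*(b) One satisfies (L1) and (L3), and on it*
$$\mathbb E\,\mathrm{CR}(K)\ge c\min\{H,\sqrt d\}\sqrt{\min\{d,S\}\,HSK}.$$

The proof is in Appendix B. By part (a) and Corollary 1, the minimax regret in the setting of Liang et al. is $\tilde\Theta(\sqrt{dH|\Xi|K})$ for well-conditioned anchors and $d\le H^2|\Xi|$. Part (b) shows that this rate is unattainable if the transport condition is simply deleted. Greedy methods nevertheless continue to work.

**Proposition 1.** *Let $p=2$ and let the initial states be i.i.d. Make no transport assumption.*

*(a) If (L1) holds for $\pi^\star$ alone, then follow-the-leader over a finite class of greedy policies has*
$$\mathbb E\,\mathrm{CR}(K)=\tilde O\big(\min\{H,\sqrt d\}\sqrt{dHSK}\big).$$

*(b) Under (L1) and Assumption 1, a greedy algorithm using polynomially many greedy maximizations has*
$$\mathbb E\,\mathrm{CR}(K)\le C\sqrt{N/\lambda_0}\,H^{5/2}\sqrt{SK}.$$

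Part (a) matches Theorem 2(b) when $d\le S$, but takes exponential time. Both parts adapt known methods (Appendix C). The first uses policy search by trace replay (Ng and Jordan, 2000; Sinclair et al., 2023). The second uses backward policy search with rollouts from anchors (Bagnell et al., 2003; Lattimore et al., 2020).

## 6 Conclusion

With stable transport and well-conditioned anchors, the minimax regret of linear Exo-MDPs is $\tilde\Theta(\sqrt{dH|\Xi|K})$ for $d\le H^2|\Xi|$, and a greedy least-squares algorithm attains it.

Three questions remain open. Our proof uses subsampling and clipping, so it does not give this rate for unmodified `LSVI-PE`. We have not shown that the dependence on $N/\lambda_0$ is tight when $N/\lambda_0\gg d$. Finally, without stable transport we do not know a polynomial-time algorithm with the optimal dependence on $H$.

## References

- Bagnell, Kakade, Ng and Schneider (2003). Policy search by dynamic programming. *NeurIPS*.
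- Chen, Maguluri, Shakkottai and Shanmugam (2020). Finite-sample analysis of contractive stochastic approximation using smooth convex envelopes. *NeurIPS*.
- Domingues, Ménard, Kaufmann and Valko (2021). Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. *ALT*.
- Dümbgen, van de Geer, Veraar and Wellner (2010). Nemirovski's inequalities revisited. *American Mathematical Monthly*.
- Gordon (1995). Stable function approximation in dynamic programming. *ICML*.
- Lattimore, Szepesvári and Weisz (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- Li, Shi, Chen, Chi and Wei (2024). Settling the sample complexity of model-based offline reinforcement learning. *Annals of Statistics*; arXiv:2204.05275.
- Liang, Cheng, Sinclair and Du (2026). Is pure exploitation sufficient in exogenous MDPs with linear function approximation? arXiv:2601.20694.
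- Maran, Salaorni and Restelli (2026). Learning in Markov decision processes with exogenous dynamics. arXiv:2603.02862.
- Ng and Jordan (2000). PEGASUS: a policy search method for large MDPs and POMDPs. *UAI*.
- Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*.
- Pla, Richard, Abeille and Perchet (2026). Minimax PAC bounds for learning in exogenous contextual MDPs. arXiv:2606.25170.
- Powell (2022). *Reinforcement Learning and Stochastic Optimization*. Wiley.
- Sinclair et al. (2023). Hindsight learning for MDPs with exogenous inputs. *ICML*; arXiv:2207.06272.
- Tsitsiklis and Van Roy (1996). Feature-based methods for large scale dynamic programming. *Machine Learning*.
- Wan, Sinclair, Shah and Wainwright (2024). Exploiting exogenous structure for sample-efficient reinforcement learning. arXiv:2409.14557, revised version.
- Zhang, Chen, Lee and Du (2024). Settling the sample complexity of online reinforcement learning. *COLT*.

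## Appendix A. Proofs of the regret bounds in Section 4

### A.1 One fitted backup

**Lemma 1.** *We have $\|F_h(\xi',w)\|\le\sigma$ for all $w\in\mathcal W$. Moreover, let $\hat w$ be a table in $\mathcal W$ with greedy policy $\hat\pi$, and let $\pi\in\{\pi^\star,\hat\pi\}$. For $h<H$ and $\xi'\sim\mathbb P_h(\cdot\mid\xi)$,*

$$\big\|\mathbb E_{\xi'}F_h(\xi',\hat w_{h+1}(\xi'))-w_h^\pi(\xi)\big\|\le\big(1+\tfrac1H\big)\,\mathbb E_{\xi'}\|\hat w_{h+1}(\xi')-w^\pi_{h+1}(\xi')\|+2\kappa\varepsilon .$$

*Proof.* By definition, $F_h(\xi',w)=\Sigma_h^{-1}\Phi_h\rho+A_h(\xi',w)w$, where $\rho_n=r(x_n',a_n,\xi')\in[0,1]$. Its norm is therefore at most $\kappa+2W=\sigma$.

Next we show that $F_h(\xi',\cdot)$ is $(1+1/H)$-Lipschitz on $\mathcal W$. Let $w,w'\in\mathcal W$ and $w_t=w+t(w'-w)$. Each target $t\mapsto y_n(w_t)$ is a maximum of affine functions with bounded slopes, so it is convex and Lipschitz. The number $\psi_n(w_t)^\top(w'-w)$ is a subgradient at $t$, hence equals the derivative for almost every $t$. Thus

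$$F_h(\xi',w')-F_h(\xi',w)=\int_0^1A_h(\xi',w_t)(w'-w)\,dt .$$

Since $\mathcal W$ is convex, Assumption 3 gives the Lipschitz bound.

Now let $G(\xi')=\Sigma_h^{-1}\Phi_h\big(V^\pi_{h+1}(x_n',\xi')\big)_{n\le N}$. Then $\mathbb E_{\xi'}G(\xi')$ is the least-squares fit of $V_h^{\pi,a}(\cdot,\xi)$ at the anchors. Since $w_h^\pi(\xi)=\Sigma_h^{-1}\Phi_h\Phi_h^\top w_h^\pi(\xi)$, Assumption 2 gives

$$\|\mathbb E_{\xi'}G(\xi')-w_h^\pi(\xi)\|\le\kappa\varepsilon .$$

Fix $\xi'$ and abbreviate $\hat w=\hat w_{h+1}(\xi')$ and $w=w^\pi_{h+1}(\xi')$. It remains to show that

$$\|F_h(\xi',\hat w)-G(\xi')\|\le(1+1/H)\|\hat w-w\|+\kappa\varepsilon .$$

If $\pi=\pi^\star$, the Bellman optimality equation gives $|V^{\pi}_{h+1}(x_n',\xi')-y_n(w)|\le\varepsilon$. Hence $\|G(\xi')-F_h(\xi',w)\|\le\kappa\varepsilon$, and the Lipschitz bound applies.

If $\pi=\hat\pi$, the policy plays $a_{\hat w}(x_n',\xi')$. Therefore $V^{\pi}_{h+1}(x_n',\xi')$ is within $\varepsilon$ of $y_n(\hat w)-\psi_n(\hat w)^\top(\hat w-w)$. Hence $G(\xi')$ is within $\kappa\varepsilon$ of $F_h(\xi',\hat w)-A_h(\xi',\hat w)(\hat w-w)$, and Assumption 3 applies. ∎

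**Lemma 2.** *For a table $\hat w$ in $\mathcal W$ with greedy policy $\hat\pi$, and any state $(x,z)$,*

$$V_1^{\pi^\star}(x,z)-V_1^{\hat\pi}(x,z)\le\|\hat w_1(z)-w_1^{\pi^\star}(z)\|+\|\hat w_1(z)-w_1^{\hat\pi}(z)\|+2\varepsilon .$$

*Proof.* Let $\hat V=\max_a\{r(x,a,z)+\phi(f^a(x,a))^\top\hat w_1(z)\}$. Evaluating this objective at the optimal action gives

$$V_1^{\pi^\star}(x,z)\le\hat V+\|\hat w_1(z)-w_1^{\pi^\star}(z)\|+\varepsilon .$$

Evaluating it at the greedy action gives

$$V_1^{\hat\pi}(x,z)\ge\hat V-\|\hat w_1(z)-w_1^{\hat\pi}(z)\|-\varepsilon .$$

Subtracting proves the claim. ∎

### A.2 Concentration in a smooth norm

We use the following standard inequality (see Dümbgen et al., 2010). For $p\ge2$ and every $u\in\mathbb R^d$, there is a vector $u^\sharp$ of dual norm $\|u\|_p$ such that

$$\|u+x\|_p^2\le\|u\|_p^2+2\langle u^\sharp,x\rangle+(p-1)\|x\|_p^2\qquad\text{for all }x. \tag{3}$$

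For a finite tuple $u=(u^t)$ of vectors and weights $\omega^t\ge0$, write $|u|_\omega^2=\sum_t\omega^t\|u^t\|^2$.

**Lemma 3.** *Let $X_1,\dots,X_n$ be independent mean-zero random tuples with $|X_i|_\omega\le c_i$ and $\sum_ic_i^2\le v$. For every fixed tuple $u$ and every $\tau>2v$,*

$$\mathbb E\exp\Big(\frac{|u+\sum_iX_i|_\omega^2}{\tau}\Big)\le\exp\Big(\frac{|u|_\omega^2+pv}{\tau-2v}\Big).$$

*Proof.* Summing (3) with weights $\omega^t$ gives $|u+X_i|_\omega^2\le|u|_\omega^2+2L(X_i)+pc_i^2$ for a linear functional $L$. By Cauchy–Schwarz, $|L(X_i)|\le c_i|u|_\omega$. Hoeffding's lemma gives

$$\mathbb Ee^{2L(X_i)/\tau}\le\exp(2c_i^2|u|_\omega^2/\tau^2).$$

Since $1/\tau+2c_i^2/\tau^2\le1/(\tau-2c_i^2)$, we obtain

$$\mathbb E\exp\big(|u+X_i|_\omega^2/\tau\big)\le\exp\Big(\frac{|u|_\omega^2+pc_i^2}{\tau-2c_i^2}\Big).$$

Apply this conditionally to $X_n,X_{n-1},\dots,X_1$ in turn, lowering $\tau$ by $2c_i^2$ at each step. ∎

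### A.3 Sample sizes

Let $\mu_h(\xi\mid z)=\Pr(\xi_h=\xi\mid\xi_1=z)$.

**Lemma 4.** *With probability at least $1-\delta/4$, at every refresh and for all $h<H$ and $\xi$, at least $m_h(\xi)$ successors are stored.*

*Proof.* Fix $(h,\xi)$. After any number of episodes, let $n^F$ and $n^C$ be the numbers of fitting and counting traces that visit $(h,\xi)$. Let $\mu^F$ and $\mu^C$ be the sums of $\mu_h(\xi\mid z)$ over the starts of all fitting and all counting episodes, respectively. For each start, the fitting episodes are at least as numerous as the counting episodes, so $\mu^F\ge\mu^C$.

A Bernoulli variable $I$ with mean $\mu$ satisfies $\mathbb E(3/2)^I\le e^{\mu/2}$ and $\mathbb E2^{-I}\le e^{-\mu/2}$. The type of an episode is determined before its transitions are drawn. Therefore

$$(3/2)^{n^C}\,2^{-n^F}\,e^{(\mu^F-\mu^C)/2}$$

is a nonnegative supermartingale with initial value $1$. By Ville's inequality, it stays below $2^\iota$ with probability at least $1-2^{-\iota}=1-\delta/(4HS)$. On that event,

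$$n^F\ge n^C\log_2(3/2)-\iota\ge\tilde n_h(\xi)/2-\iota$$

at every refresh. A union bound over $(h,\xi)$ finishes the proof. ∎

**A coupling.** Draw two independent arrays in advance:

- for each start $z$, i.i.d. traces $Y_{z,1},Y_{z,2},\dots$ from $z$;
- for each $(h,\xi)$, i.i.d. successors $Z_{h,\xi,1},Z_{h,\xi,2},\dots$ from $\mathbb P_h(\cdot\mid\xi)$.

All these sequences are independent. The $i$-th counting episode with start $z$ reads $Y_{z,i}$. The $i$-th visit of a fitting trace to $(h,\xi)$ reads $Z_{h,\xi,i}$. Each read uses a fresh entry, so the interaction has the correct law.

**Schedules.** A sequence $z_1,\dots,z_T$ in $\Xi$ defines level vectors as follows. Set $\ell^0=0$, and obtain $\ell^t$ from $\ell^{t-1}$ by replacing its entry at $z_t$ with $\max\{1,2\ell^{t-1}(z_t)\}$.

A *schedule* is such a sequence with $T\ge1$ and $\sum_z\ell^T(z)\le K/2$, together with indices $q_t\in\{t,\dots,T\}$ for $t\le T$. In the application, $z_t$ is the start that triggers the $t$-th refresh, and $q_t$ identifies the worst table for that start from then on.

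Every schedule has $T\le\bar T:=S\lfloor\log_2K\rfloor$. Hence there are at most $(2S\bar T)^{\bar T}$ schedules. Put

$$\Gamma=2\bar T\ln(2S\bar T)+\ln(4H/\delta)=O(S\mathcal L^2).$$

For a fixed schedule, let $\tilde n_h^t(\xi)$ and $m_h^t(\xi)$ be the counts and sample sizes computed from $Y$ with levels $\ell^t$. They are nondecreasing in $t$ and do not depend on $Z$. Define

$$\nu_t=2\ell^t(z_t),\qquad\omega_h^t(\xi)=\nu_t\,\mu_h(\xi\mid z_t),\qquad\Omega_h^t(\xi)=\sum_{t'\le t}\omega_h^{t'}(\xi).$$

Summing a geometric series for each start gives

$$\Omega_h^t(\xi)\le4\sum_z\ell^t(z)\mu_h(\xi\mid z)=4\,\mathbb E\,\tilde n_h^t(\xi),\qquad\sum_t\nu_t\le2K. \tag{4}$$

Call $t$ *good* for $(h,\xi)$ if $m_h^t(\xi)>\Omega_h^t(\xi)/32$, and *bad* otherwise. A good index has $m_h^t(\xi)\ge1$. Comparing a sum with an integral,

$$\sum_{t\text{ good}}\frac{\omega_h^t(\xi)}{m_h^t(\xi)}\le\int_0^{2K}\frac{du}{\max\{1,u/32\}}\le32(1+\ln K). \tag{5}$$

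**Lemma 5.** *With probability at least $1-\delta/4$ over $Y$, for every schedule and every $h$,*

$$\sum_\xi\ \sum_{t\text{ bad for }(h,\xi)}\omega_h^t(\xi)\le B:=64S\iota+16\Gamma .$$

*Proof.* Fix a schedule, a stage $h$ and a map $t(\cdot):\Xi\to\{0,\dots,T\}$. Let $X=\sum_\xi\tilde n_h^{t(\xi)}(\xi)$. Each trace visits one state at stage $h$, so $X$ is a sum of independent indicators, one for each $Y_{z,i}$.

It follows that $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$, so $\mathbb EX\le2X+2\Gamma$ with probability at least $1-e^{-\Gamma}$. By (4), this implies

$$\sum_\xi\Omega_h^{t(\xi)}(\xi)\le8X+8\Gamma. \tag{6}$$

There are at most $(\bar T+1)^S\le(2S\bar T)^{\bar T}$ maps $t(\cdot)$. By the choice of $\Gamma$, (6) holds for all schedules, stages and maps with probability at least $1-\delta/4$.

On this event, let $t(\xi)$ be the last bad index for $(h,\xi)$, or $0$ if there is none. Then

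$$\tilde n_h^{t(\xi)}(\xi)\le2m_h^{t(\xi)}(\xi)+2\iota+2\le\Omega_h^{t(\xi)}(\xi)/16+4\iota .$$

Substituting into (6) and rearranging gives $\sum_\xi\Omega_h^{t(\xi)}(\xi)\le B$. This sum dominates the total weight of the bad indices. ∎

### A.4 Accumulation of errors

Fix a schedule. Let $\hat w^t$ be the table defined by (2) from the array $Z$ with sample sizes $\bar m^t:=m^{q_t}$, with entry $0$ wherever the sample size is $0$. Let $\pi^t$ be its greedy policy. We consider two definitions of the error:

$$e_h^t=\hat w_h^t-w_h^{\pi^\star}\ \text{ for all }t,\qquad\text{or}\qquad e_h^t=\hat w_h^t-w_h^{\pi^t}\ \text{ for all }t.$$

In either case, put

$$D_h=\sum_\xi\sum_t\omega_h^t(\xi)\|e_h^t(\xi)\|^2 .$$

Then $D_H=0$ and $D_1=\sum_t\nu_t\|e_1^t(z_t)\|^2$.

**Lemma 6.** *Condition on any $Y$ in the event of Lemma 5. For each schedule and each of the two definitions, with probability at least $1-e^{-\Gamma}$ over $Z$,*

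$$D_1\le C\big(p\,\sigma^2HS\mathcal L^3+\kappa^2H^2\varepsilon^2K\big).$$

*Proof.* Given $Y$, all sample sizes are deterministic. Let $\mathcal G_h$ be generated by the entries of $Z$ at stages $h,\dots,H-1$, with $\mathcal G_H$ trivial. Write $w_h^t$ for the comparator, either $w_h^{\pi^\star}$ or $w_h^{\pi^t}$.

Both $\hat w_{h+1}^t$ and $w_h^t$ are $\mathcal G_{h+1}$-measurable. For the second comparator, this holds because $w_h^{\pi^t}$ depends only on $\pi^t_{h+1},\dots,\pi^t_H$. Fix $h<H$ and condition on $\mathcal G_{h+1}$.

*Step 1: bias and noise.* Fix $\xi$ and write $F^t(\xi')=F_h(\xi',\hat w^t_{h+1}(\xi'))$. Let $\bar F^t$ be its mean under $\mathbb P_h(\cdot\mid\xi)$. For good $t$, define

$$u^t(\xi)=\bar F^t-w_h^t(\xi),\qquad X_i^t=\frac{\mathbb I\{i\le\bar m_h^t(\xi)\}}{\bar m_h^t(\xi)}\big(F^t(Z_{h,\xi,i})-\bar F^t\big).$$

By (1), $\|e_h^t(\xi)\|\le\|u^t(\xi)+\sum_iX_i^t\|$.

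The tuples $X_i=(X_i^t)_{t\text{ good}}$ are independent and have mean zero. Use the weights $\omega_h^t(\xi)$. By Lemma 1,

$$|X_i|_\omega^2\le c_i^2:=4\sigma^2\sum_{t\text{ good}}\frac{\omega_h^t(\xi)\,\mathbb I\{i\le\bar m_h^t(\xi)\}}{\bar m_h^t(\xi)^2}.$$

Since $\bar m^t\ge m^t$, inequality (5) gives $\sum_ic_i^2\le v:=128\sigma^2(1+\ln K)$.

*Step 2: total bias.* Let $\gamma=(1+1/H)^3$. Combine Lemma 1, Jensen's inequality and $(a+b)^2\le(1+1/H)a^2+(1+H)b^2$ to get

$$\|u^t(\xi)\|^2\le\gamma\sum_{\xi'}\mathbb P_h(\xi'\mid\xi)\|e_{h+1}^t(\xi')\|^2+8H\kappa^2\varepsilon^2 .$$

The weights satisfy $\sum_\xi\omega_h^t(\xi)\mathbb P_h(\xi'\mid\xi)=\omega_{h+1}^t(\xi')$, and their total is at most $2K$ by (4). Hence

$$\sum_\xi\sum_{t\text{ good}}\omega_h^t(\xi)\|u^t(\xi)\|^2\le\gamma D_{h+1}+16HK\kappa^2\varepsilon^2 .$$

*Step 3: one stage.* All errors have norm at most $2W$, so bad indices contribute at most $4W^2B$ to $D_h$. The samples for different $\xi$ are independent. Apply Lemma 3 to each $\xi$ and multiply the bounds. For $\tau>2v$, this gives

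$$\mathbb E\big[e^{D_h/\tau}\mid\mathcal G_{h+1}\big]\le\exp\Big(\frac{\gamma D_{h+1}+\beta}{\tau-2v}\Big),\qquad\beta:=pSv+4W^2B+16HK\kappa^2\varepsilon^2. \tag{7}$$

*Step 4: all stages.* Set $\tau_H=2Hv$ and $\tau_h=\gamma\tau_{h+1}+2v$. Since $\gamma^H\le e^3$, we have $2Hv\le\tau_h\le4e^3Hv$ for all $h$. By (7),

$$\mathbb Ee^{D_h/\tau_h}\le e^{\beta/(2Hv)}\,\mathbb Ee^{D_{h+1}/\tau_{h+1}},$$

so $\mathbb Ee^{D_1/\tau_1}\le e^{\beta/(2v)}$. By Markov's inequality, with probability at least $1-e^{-\Gamma}$,

$$D_1\le\tau_1\Big(\frac\beta{2v}+\Gamma\Big)\le e^3H(2\beta+4v\Gamma).$$

The claim follows from $v=O(\sigma^2\mathcal L)$, $B+\Gamma=O(S\mathcal L^2)$ and $W\le\sigma$. ∎

### A.5 Proof of Theorem 1

Take a union bound in Lemma 6 over all schedules and both definitions of the error. Its failure probability is at most $2(2S\bar T)^{\bar T}e^{-\Gamma}\le\delta/2$. Together with Lemmas 4 and 5, all conclusions hold with probability at least $1-\delta$. We work on this event.

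Let $z_1,\dots,z_T$ be the starts that trigger the refreshes in the actual run. Then $\sum_z\ell^T(z)\le K/2$. By Lemma 4, the table produced at refresh $q$ is exactly the one defined from $Z$ with sample sizes $m^q$.

Let *block $t$* consist of the first $\nu_t$ episodes with start $z_t$ after refresh $t$, or as many of them as occur. The blocks cover all episodes except the first two of each start. Each episode in block $t$ uses a table from one of the refreshes $t,\dots,T$.

Choose $q_t\in\{t,\dots,T\}$ to maximize the sum of the squares of the two norms in Lemma 2 at $z=z_t$. This defines a schedule. Let $D_1$ and $D_1'$ be the quantities of Lemma 6 for this schedule under the two definitions of the error.

In the at most $2S$ uncovered episodes, both norms are at most $2W$. Squaring Lemma 2 and summing gives

$$\sum_{k\le K}\mathrm{SR}_k^2\le3(D_1+D_1')+48SW^2+12K\varepsilon^2,$$

where $D_1=D_1'=0$ if no refresh occurs. Lemma 6 yields the first claim, and Cauchy–Schwarz yields the second. ∎

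### A.6 Proof of Corollary 2

Take $p=\max\{2,2H\ln d\}$, so that $d^{1/p}\le1+1/H$. A probability vector has dual norm at most $1$. Since $\Phi_h=I_d$, the rows of $A_h$ are the probability vectors $\psi_n^\top$. Therefore

$$\|A_hu\|_p\le d^{1/p}\|u\|_\infty\le(1+1/H)\|u\|_p,$$

and Assumption 3 holds. We may take $\kappa=2$, and $W\le2H$. Apply Theorem 1. ∎

## Appendix B. Proof of the lower bounds in Section 5

We use Assouad's method. A waiting state spreads the difficulty over the stages, as in Domingues et al. (2021). Set

$$b=\min\{d-3,\lfloor(S-2)/4\rfloor\},\quad n_c=S-2-2b,\quad H_0=\lfloor H/3\rfloor,\quad J=H_0n_cb.$$

Then $b\ge\min\{d,S\}/9$, $n_c\ge S/3$, $H_0\ge H/5$ and $J\le K$. Let $\alpha=b^{-1/2}$ for part (a) and $\alpha=1$ for part (b). Put

$$\Delta=\tfrac13\sqrt{J/K},\qquad\eta=\min\{1,\ \alpha\sqrt{d/3}/H\}.$$

**Exogenous chain.** The states are $\mathsf{idle}$, $\mathsf{done}$, the *contexts* $j\in[n_c]$, and the *outcomes* $(i,s)\in[b]\times\{\pm1\}$. The chain starts at $\mathsf{idle}$.

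From $\mathsf{idle}$ at stage $h\le H_0$, it jumps to a uniform context with probability $1/(H_0-h+1)$. Otherwise it stays idle. A context is therefore reached at a uniform stage $\tau\in\{2,\dots,H_0+1\}$. From a context,

$$\mathbb P_h\big((i,s)\mid j\big)=\frac{1+s\Delta\vartheta_{h,j,i}}{2b}.$$

The unknown parameter consists of the $J$ signs $\vartheta_{h,j,i}$ with $2\le h\le H_0+1$. For other $h$ we put $\vartheta_{h,j,i}=0$. Every outcome leads to $\mathsf{done}$, which is absorbing.

**Endogenous system.** Let $\mathcal A=\{\pm1\}^b$. The endogenous states are $\mathsf{wait}$, $\mathsf{choose}$, $\mathsf{win}$, $\mathsf{out}$, the *bets* $a\in\mathcal A$, and $d-b-3$ dummy states. The initial state is $\mathsf{wait}$.

Set $f^a(\mathsf{choose},a)=a$, and $f^a(x,a)=x$ for all other $x$. Set

$$g(\mathsf{wait},\mathsf{idle})=\mathsf{wait},\quad g(\mathsf{wait},j)=\mathsf{choose},\quad g(a,(i,a_i))=\mathsf{win},\quad g(\mathsf{win},\mathsf{done})=\mathsf{win},$$

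and $g=\mathsf{out}$ in all other cases. The reward is $\eta$ at $\mathsf{win}$ and $0$ elsewhere.

**Features and anchors.** Let $e_0,\dots,e_{d-1}$ be the standard basis. Define

$$\phi(a)=\frac1{\sqrt2}\Big(e_0+\frac1{\sqrt b}\sum_{i=1}^ba_ie_i\Big),\qquad\phi(\mathsf{win})=\alpha e_{b+1},\qquad\phi(\mathsf{choose})=\phi(\mathsf{out})=0.$$

Assign the remaining $d-b-2$ basis vectors to $\mathsf{wait}$ and the dummy states. All features have norm at most $1$.

The anchors form three groups of size $R=2^b(d-b-2)$:

- all bets, repeated equally often;
- $R$ repetitions of $\mathsf{win}$;
- $\mathsf{wait}$ and the dummy states, repeated equally often.

If distinct anchors are required, replace repetitions by copies of a state. The matrix $\Sigma_h/R$ is diagonal, with entries among $1/2$, $1/(2b)$, $\alpha^2$ and $1/(d-b-2)$. Thus $\lambda_0\ge R/(2d)$ and $N/\lambda_0\le6d$. Every feature vector is zero or an anchor feature, so (L3) holds.

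**Verification of (L1).** Fix $\pi$, $h<H$ and $\xi$. The post-decision value is zero at $\mathsf{choose}$, $\mathsf{out}$ and the dummy states. At $\mathsf{wait}$ and $\mathsf{win}$ it lies in $[0,\eta H]$, and each of these two states has its own coordinate.

At a bet $a$, the value is zero unless $\xi$ is a context $j$. In that case it equals

$$\frac{\eta(H-h)}2\Big(1+\frac\Delta b\sum_i\vartheta_{h,j,i}\,a_i\Big). \tag{8}$$

This is linear in $\phi(a)$, with weights of squared norm at most $(\eta H)^2(1+\Delta^2)/2\le(\eta H)^2$. Altogether,

$$\|w_h^\pi(\xi)\|_2^2\le(\eta H)^2(2+\alpha^{-2})\le3(\eta H/\alpha)^2\le d .$$

**Verification of (L2) and (L4) in part (a).** The following matrices transport the features of every state.

| $\xi'$ | $M$ |
|---|---|
| $\mathsf{idle}$ | $\phi(\mathsf{wait})\phi(\mathsf{wait})^\top$ |
| context $j$ | $\phi(\pi_{h+1}(\mathsf{choose},j))\,\phi(\mathsf{wait})^\top$ |
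| outcome $(i,s)$ | $\alpha e_{b+1}(e_0+s\sqrt b\,e_i)^\top/\sqrt2$ |
| $\mathsf{done}$ | $e_{b+1}e_{b+1}^\top$ |

For the third row, $M\phi(a)=\frac{1+sa_i}2\phi(\mathsf{win})$, as required. Its norm is $\alpha\sqrt{(1+b)/2}$, which is at most $1$ when $\alpha=b^{-1/2}$. The other three matrices have norm $1$.

**Regret.** By (8), and since $H-\tau\ge H/3$, a policy $\pi$ has simple regret

$$\frac{\eta\Delta}J\sum_{\tau,j,i}(H-\tau)\,\mathbb I\{\pi_\tau(\mathsf{choose},j)_i\ne\vartheta_{\tau,j,i}\}\ \ge\ \frac{\eta\Delta H}{3J}\cdot\#\{\text{wrong signs}\}.$$

Draw $\vartheta$ uniformly. The learner's policy is a function of earlier traces and its own randomness. A trace is determined by $(\tau,j,i,s)$, where $(\tau,j,i)$ is uniform over $J$ values.

Flipping one sign of $\vartheta$ therefore changes the law of one trace by a Kullback–Leibler divergence of

$$\frac\Delta J\ln\frac{1+\Delta}{1-\Delta}\le\frac{3\Delta^2}J .$$

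Over at most $K$ traces, the divergence is at most $1/3$. By Pinsker's inequality, the total variation distance is at most $1/2$. So in every episode, each sign is wrong with probability at least $1/4$. Hence for some $\vartheta$,

$$\mathbb E\,\mathrm{CR}(K)\ge\frac{K\eta\Delta H}{12}=\frac1{36}\min\{H,\alpha\sqrt{d/3}\}\sqrt{b\,H_0n_cK}.$$

For $\alpha=b^{-1/2}$, this is at least $c\min\{H\sqrt{\min\{d,S\}},\sqrt d\}\sqrt{HSK}$, which is the bound in part (a). For $\alpha=1$, it gives part (b). ∎

## Appendix C. Proof of Proposition 1

**Part (a).** Take a $1/(HK)$-net of the Euclidean ball of radius $\sqrt d$, with at most $(3HK\sqrt d)^d$ points. Let $\Pi_0$ be the set of greedy policies of tables with entries in the net, so that

$$\ln|\Pi_0|\le dHS\ln(3HK\sqrt d).$$

The table nearest to $w^{\pi^\star}$ always picks an action whose optimal action value is within $2/(HK)$ of the best. Its policy is therefore $2/K$-optimal.

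Let $\bar V=\min\{H,1+\sqrt d\}$. Every policy has value at most $\bar V$ from every stage and state. When the accumulated reward first exceeds $3(j-1)\bar V$, it does so by at most $1\le\bar V$. By Markov's inequality, a further $2\bar V$ is then collected with probability at most $1/2$. Thus the return exceeds $3j\bar V$ with probability at most $2^{-j}$.

Truncating returns at $R_0=3\bar V\lceil\log_2(HK)\rceil$ therefore changes their means by at most $1/K$.

In episode $k\ge2$, replay each policy in $\Pi_0$ on all past initial states and traces. Play the policy with the largest average truncated return. For a fixed policy these returns are i.i.d. in $[0,R_0]$. The sub-Gaussian maximal inequality gives

$$\mathbb E\,\mathrm{SR}_k\le2R_0\sqrt{\frac{\ln(2|\Pi_0|)}{2(k-1)}}+\frac3K .$$

Sum over $k$, using $\mathrm{SR}_1\le\bar V$.

**Part (b).** Let $\kappa=\sqrt{N/\lambda_0}$. Before episode $k$, form $H$ disjoint groups of $n=\lfloor(k-1)/H\rfloor$ past traces. Build a table backward from $\hat w_H=0$.

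At stage $h$, the greedy rules $\hat\pi_{h+1},\dots,\hat\pi_H$ are already fixed. For each trace in group $h$ with $\xi_h=\xi$, replay these rules from every anchor along the rest of the trace. This gives a return vector $y\in[0,H]^N$. Let $\hat w_h(\xi)$ be the average of $\Sigma_h^{-1}\Phi_hy$ over the $n_h(\xi)$ such traces, or $0$ if there are none.

Condition on the later groups and on the stage-$h$ states in group $h$. The averaged vectors are then independent. They have norm at most $\kappa H$, and by (L1) their mean is $w_h^{\hat\pi}(\xi)$. The count $n_h(\xi)$ is binomial with parameters $n$ and $\mu_h(\xi)=\Pr(\xi_h=\xi)$. Therefore, whenever $\mu_h(\xi)>0$,

$$\mathbb E\|\hat w_h(\xi)-w_h^{\hat\pi}(\xi)\|_2^2\le\mathbb E\,\frac{2\kappa^2H^2}{1+n_h(\xi)}\le\frac{2\kappa^2H^2}{(n+1)\mu_h(\xi)} .$$

Since $\hat\pi$ is greedy, no action at $(x,\xi)$ has advantage over $\hat\pi$ larger than $2\|\hat w_h(\xi)-w_h^{\hat\pi}(\xi)\|_2$. The simple regret equals the expected sum of these advantages along a trajectory of $\pi^\star$, under which $\xi_h$ has law $\mu_h$. Using $\sum_\xi\sqrt{\mu_h(\xi)}\le\sqrt S$ and $n+1\ge k/H$,

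$$\mathbb E\,\mathrm{SR}_k\le2\sum_{h,\xi}\mu_h(\xi)\,\mathbb E\|\hat w_h(\xi)-w_h^{\hat\pi}(\xi)\|_2\le2\kappa H^2\sqrt{2HS/k}.$$

Summing over $k$ proves the claim. ∎
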